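# ON THE CONVERGENCE OF THE ALTERNATING LEARNING PROCESS TO THE COARSE CORRELATED EQUILIBRIA IN A BAIRE-GENERIC FINITE GAME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fictitious play in which the players revise in turn, each choosing an exact best reply to the joint past play of the others. For a dense $G_\delta$ set of finite games, of any size and with any number of players, changes of strategy have frequency zero from every start and under every rule for ties. Hence average regret tends to zero, and the empirical distribution of play approaches the set of coarse correlated equilibria. The same holds in every game with rational payoffs after almost any choice of constant bonuses for the strategies. Simultaneous revision is covered only for a class of two-person games that we call opposed.

## § 1. Introduction

Let Γ be a finite game with players $p=1,\dots,N$ and strategy sets $S_p$. We write $\varphi_p(i)$ for the payoff to player $p$ at the profile $i=(i_1,\dots,i_N)$, and $i_{-p}$ for the strategies of the other players.

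Suppose that Γ is played in rounds $k=0,1,2,\dots$, with profile $i(k)$ in round $k$. Each player keeps a score $V_p(k,a)$ for every $a\in S_p$. The initial scores are arbitrary real numbers, and may represent prior beliefs. Afterwards

$$V_p(k,a)=V_p(k-1,a)+v_p(k,a),\tag{1.1}$$

where

$$v_p(k,a)=\varphi_p\big(i_1(k),\dots,i_{p-1}(k),\,a,\,i_{p+1}(k-1),\dots,i_N(k-1)\big).\tag{1.2}$$

In every round, including round 0, the player takes a strategy of highest score:

$$V_p(k,i_p(k))=\max_a V_p(k,a).\tag{1.3}$$

Ties may be settled in any way.

**Definition 1.1.** A sequence satisfying (1.1)–(1.3) is an *alternating learning process*. If (1.2) is replaced by $v_p(k,a)=\varphi_p(a,i_{-p}(k-1))$, it is a *simultaneous learning process*.

For two players, the alternating process is fictitious play in Brown's original form [2], [3]. The simultaneous process with zero initial scores is the one studied by Miyasawa [1]. With more than two players, each player replies to the joint frequencies of the others.

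**Definition 1.2.** The *regret* of player $p$ after $n$ rounds is

$$R_p(n)=\max_a\sum_{k=1}^n\big[\varphi_p(a,i_{-p}(k))-\varphi_p(i(k))\big].$$

A distribution $z$ on profiles is a *coarse correlated equilibrium* if $\varphi_p(a,z_{-p})\le\varphi_p(z)$ for all $p$ and $a$.

The marginal frequencies of a learning process approach the Nash equilibria in zero-sum games [4], in $2\times2$ games under a suitable rule for ties [1], in games with identical interests [5], and in nondegenerate $2\times n$ games [6]. In general they do not [7].

Miyasawa's analysis finds two ways of converging to the completely mixed equilibrium of a nondegenerate $2\times2$ game. In his § 5, play passes through longer and longer phases in which nobody changes strategy. In one subcase of his § 4, the players keep switching and never coordinate, so that both earn less than the equilibrium payoff. The second behavior later became a standard objection to fictitious play [8]. In Miyasawa's games it requires an exact equality between two ratios of payoff differences.

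We ask whether persistent switching is exceptional in games of every size. The question matters because regret is $o(n)$ along any path on which switches have frequency zero, as shown by Fudenberg and Levine [9] and by Monderer, Samet and Sela [10]. That is a hypothesis on the path, and we know of no earlier result that verifies it for generic games of arbitrary size. The known guarantees for general games pass to continuous time [10] or randomize the choices [9], [11], [12], [13]. For recent work on the alternating process in a $2\times 2$ zero-sum game, see [14].

We show that the answer is affirmative for the alternating process, in two senses. The exceptional games form a meager set, and they form a null set among the bonus perturbations of any rational game. Outside these sets, exact best replies lead to the set of coarse correlated equilibria from every start.

The proof shows that persistent switching would produce a finite invariant density for a volume-preserving map of the scores. A bonus shears this map, and the shear rules out such a density for almost every value of the bonus.

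Several ideas come from earlier work. Preservation of volume under alternation was used for gradient play in [15]. The estimate in § 6 adapts an idea from the recent proof of ergodicity for irrational triangular billiards [16], which builds on [17]. There an invariant function is smoothed, cut off near singular trajectories, and inserted into an energy identity. Our identity is a positive commutator of the kind used for velocity averaging [18]. The prototype of a statement about almost every drift is [19]. No result of these five papers is assumed.

## § 2. Switches in a learning process

**Definition 2.1.** A *switch* occurs in round $k\geq1$ if $i(k)\ne i(k-1)$. For a given order of revision, let $W(n)$ be the largest number of switches in rounds $1,\dots,n$, taken over all learning processes in Γ.

Every tail of a learning process is again a learning process. Thus $W(n+n')\le W(n)+W(n')$, and we may define the *switching rate*

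$$\sigma(\Gamma)=\lim_{n\to\infty}\frac{W(n)}n=\inf_n\frac{W(n)}n.\tag{2.1}$$

So $\sigma(\Gamma)=0$ means that switches have frequency zero, uniformly over all starts and all rules for ties.

**Definition 2.2.** A *bonus* $\alpha$ assigns a real number $\alpha_p(a)$ to each strategy of each player. The game $\Gamma^\alpha$ has payoffs $\varphi_p(i)+\alpha_p(i_p)$.

**Definition 2.3.** In a two-person game, for rows $a\ne a'$ and columns $b\ne b'$, put

$$\Delta_p=\varphi_p(a,b)-\varphi_p(a',b)-\varphi_p(a,b')+\varphi_p(a',b').$$

The game is *opposed* if always $\Delta_1\Delta_2\le0$, and *strictly opposed* if always $\Delta_1\Delta_2<0$.

Bonuses do not affect these conditions. The strictly opposed games form an open set. It contains the games of [1, § 5], almost all zero-sum games, and all games with one payoff strictly supermodular and the other strictly submodular.

**THEOREM.** *Consider either the alternating processes in a finite game Γ, or the simultaneous processes in an opposed two-person game Γ.*

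*(i) Suppose that Γ has rational payoffs, or that it is a $2\times n$ game with real payoffs. Then $\sigma(\Gamma^\alpha)=0$ for Lebesgue almost every bonus $\alpha$.*

*(ii) Fix the strategy sets. In the alternating case, the games with $\sigma=0$ form a dense $G_\delta$ subset of the space of all games. In the simultaneous case, the strictly opposed games with $\sigma=0$ form a dense $G_\delta$ subset of the strictly opposed games.*

*(iii) Suppose that Γ has two players and real payoffs. Then almost every $\alpha$ has the following property. For every $L$ there is an $n$ such that every process in $\Gamma^\alpha$, within any $n$ consecutive rounds, plays some profile $L$ times in succession.*

**COROLLARY.** *If $\sigma(\Gamma)=0$, then along every learning process of the kind considered, $R_p(n)/n\to0$ for every $p$, and the empirical distribution of profiles approaches the set of coarse correlated equilibria. If, in addition, $N=2$ and the marginal frequencies converge to a Nash equilibrium, then the average payoffs converge to the payoffs of that equilibrium.*

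Before the proof we make three remarks.

First, exceptions do exist. Let $\ell_1,\ell_2,r_1,r_2$ be positive integers, and consider alternating play in the following game.

| | 1 | 2 |
|---|---|---|
| **1** | $(\ell_1,0)$ | $(0,r_1)$ |
| **2** | $(0,r_2)$ | $(\ell_2,0)$ |

Let $A$ and $B$ be the two players' score differences between strategies 1 and 2. If all four integers equal 1 and initially $(A,B)=(\frac12,-\frac12)$, play alternates between $(1,2)$ and $(2,1)$ without ties. Player 1 earns nothing, and $R_1(n)/n\to\frac12$.

For arbitrary integers, start at the profile $(2,1)$ with $(A,B)=(0,\ell_2r_1r_2)$. Let player 1 stay at a tie and player 2 switch. The initial state recurs after $(\ell_1+\ell_2)(r_1+r_2)$ rounds. After rescaling, this gives $\sigma>0$ for every rational game whose payoff differences have these signs. So "dense $G_\delta$" cannot be improved to "open and dense."

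Second, the property in (iii) excludes convergence at rate $O(1/n)$ to any equilibrium that is not pure. At that rate, every strategy in the support would have to recur at bounded intervals.

Third, we do not prove that $\sigma=0$ for Lebesgue almost every game of arbitrary size. In the alternating case, Fubini's theorem gives this for almost every $2\times n$ game, and gives the weaker property in (iii) for almost every two-person game. We obtain no rate in (2.1).

**Proof of the Corollary.** This is the argument of [9], [10]. Let $K$ bound the difference between any two payoffs of the same player. In a round without a switch, $V_p(\cdot,a)$ increases by $\varphi_p(a,i_{-p}(k))$, and $\max_aV_p(\cdot,a)$ increases by $\varphi_p(i(k))$. In a round with a switch, each of these statements holds with error at most $K$. Summing gives

$$|R_p(n)|\le\max_aV_p(0,a)-\min_aV_p(0,a)+2KW(n)=o(n).$$

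Every limit point $z$ of the empirical distributions therefore satisfies $\varphi_p(z)=\max_a\varphi_p(a,z_{-p})$. Both remaining assertions follow. Q.E.D.

**Proof of (ii), assuming (i).** Fix profiles $i(0),\dots,i(n)$. We claim that the games in which they begin a learning process form a closed set.

Take a convergent sequence of such games, with a common bound $K$. Normalize each player's largest initial score to be zero. A strategy with initial score below $-Kn$ is not played in rounds $0,\dots,n$. If we raise its initial score to $-Kn$, it still cannot overtake $i_p(0)$ during these rounds. We may therefore take all initial scores in $[-Kn,0]$, and pass to a subsequential limit in (1.1)–(1.3). This proves the claim.

It follows that each set $\{\Gamma:W(n)<c\}$ is open. By (2.1),

$$\{\sigma=0\}=\bigcap_{j\ge1}\ \bigcup_{n\ge1}\{W(n)<n/j\}$$

is a $G_\delta$ set. Rational games are dense, and (i) allows arbitrarily small bonuses, so this set is dense in the stated space. Q.E.D.

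The same claim shows that the property in (iii) defines a $G_\delta$ set. This supplies the measurability needed in the third remark.

In § 3 we reduce (i) and (iii) to statements about stationary play. We then distinguish

**Case I:** rational payoffs (§ 4), and **Case II:** two players with real payoffs (§ 5).

Both cases use Lemma 3.3, which is proved in § 6.

## § 3. Stationary play

Define the *gap* of a strategy by

$$g_p(k,a)=\max_bV_p(k,b)-V_p(k,a).$$

Then $g_p(k,i_p(k))=0$. For $k\ge1$ and $b=i_p(k)$, we also have

$$g_p(k-1,b)\le K,\qquad g_p(k,a)=g_p(k-1,a)-g_p(k-1,b)+v_p(k,b)-v_p(k,a).\tag{3.1}$$

Let Ω be the set of all sequences $(i(k),g(k))_{k\ge0}$ satisfying these relations, where gaps may now take values in $[0,\infty]$. In the product topology Ω is compact and metrizable, and the shift maps it continuously into itself. By (3.1), each gap is either always infinite or always finite. A finite gap changes by at most $2K$ per round.

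**Definition 3.1.** A *regime* is an ergodic shift-invariant probability measure on Ω. Its *carrier* is $T=\prod_pT_p$, where $T_p$ consists of the strategies played by $p$ with positive probability. The regime is *mixed* if some $|T_p|\ge2$. It is *bounded* if the gaps of the strategies in its carrier are almost surely bounded by a constant.

**Lemma 3.1.** *A game with $\sigma>0$ has a mixed regime. A game without the property in part (iii) of the Theorem has a bounded mixed regime.*

**Proof.** Suppose $\sigma>0$. For each $n$, choose a process with $W(n)$ switches in its first $n$ rounds, and average the point masses at its first $n$ shifts. Any weak limit point of these averages is invariant. It gives probability at least $\sigma$ to the open and closed set $\{i(1)\ne i(0)\}$. Some ergodic component gives this set positive probability, and that component is mixed.

Now suppose that the property in (iii) fails for some $L$. By compactness, the sequences in Ω without $L$ equal consecutive profiles form a nonempty closed set, which the shift maps into itself. Choose a minimal nonempty closed forward-invariant subset $\Omega_0$ of this set, and an ergodic measure on $\Omega_0$. This regime is mixed.

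If $a\in T_p$, the open set $\{i_p(0)=a\}$ meets $\Omega_0$. By minimality every orbit in $\Omega_0$ enters it, and by compactness it does so within some fixed time $k_0$. Hence $g_p(0,a)\le2Kk_0$ on $\Omega_0$. Q.E.D.

Consider a mixed regime of $\Gamma^\alpha$ with carrier $T$. Almost surely, only strategies in the carrier are played. Each of them is played at some time, so its gap is finite. Fix a reference strategy $a_p\in T_p$, and put

$$w_p(k,a)=g_p(k,a_p)-g_p(k,a),\qquad\omega_p(a)=\alpha_p(a)-\alpha_p(a_p)\qquad(a\in T_p).$$

Omitting the reference coordinates, which are zero, we regard $w(k)$ and $\omega$ as points of $\mathbb R^m$, where $m=\sum_p(|T_p|-1)\ge1$. The sequence $w(k)$ is stationary, and $i_p(k)$ maximizes $w_p(k,\cdot)$ on $T_p$. By (3.1),

$$w(k)=w(k-1)+c\big(i(k-1),i(k)\big)+\omega.\tag{3.2}$$

Here $c$ has coordinates $v_p(k,a)-v_p(k,a_p)$, computed from the payoffs of Γ without the bonus.

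There are finitely many carriers, and for each of them $\alpha\mapsto\omega$ is a linear surjection. We may therefore fix $T$ and show that the regimes in question can exist only for a null set of $\omega$.

**Definition 3.2.** A *piecewise translation* of $\mathbb R^m$ is a map defined off a finite nonempty family of hyperplanes, called *walls*, which is a translation on each component of their complement. These components are called *cells*.

Let $q$ be the last player with $|T_q|\ge2$, and let $e$ be a unit coordinate vector in the block of coordinates belonging to $q$. Write

$$\omega=\omega'+se,\qquad\omega'\perp e.$$

**Lemma 3.2.** *Under either hypothesis of the Theorem on the order of revision, there is an injective piecewise translation $G$, depending on $\Gamma,T,\omega'$ but not on $s$, such that*

$$w(k)=F_\omega(w(k-1)),\qquad F_\omega(w)=G(w)+se,$$

*whenever $w(k-1)$ is off the walls. The walls have integer normal vectors. The translation vectors of $F_\omega$ have the form $c+\omega$, with $c$ as in (3.2). The map $(w,\omega)\mapsto F_\omega(w)$ is Borel.*

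**Proof.** Off the hyperplanes $w_p(a)=w_p(b)$, for distinct $a,b\in T_p$, each block has a unique maximizer.

In the alternating case, let $H_p$ add to block $p$ the vector $\omega'_p$ together with the payoff differences against the maximizers of the other blocks. The other blocks are unchanged, and they determine the vector added. Hence $H_p$ is injective. Put $G=H_q\circ\dots\circ H_1$. The players after $q$ have no coordinates, so a full round is $G$ followed by translation by $se$.

Each $H_p$ uses finitely many translation vectors. As walls we take the hyperplanes above and their translates by the negatives of all possible partial sums of these vectors. Then $G$ is defined and is a translation on each cell.

In the simultaneous case, $G$ adds both blocks of payoff differences and $\omega'$ at once. Suppose $G(w)=G(\tilde w)$, where $w$ and $\tilde w$ have maximizers $(a,b)$ and $(a',b')$. If $b=b'$, the first blocks agree, so $a=a'$ and $w=\tilde w$. The same holds if $a=a'$. Otherwise

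$$0<[w_1(a)-w_1(a')]-[\tilde w_1(a)-\tilde w_1(a')]=-\Delta_1,$$

and likewise $0<-\Delta_2$. This is impossible in an opposed game.

In both cases the walls and the translation vectors depend affinely on $\omega$, which gives the last assertion. Q.E.D.

For any injective piecewise translation $G$ and coordinate vector $e$, put

$$\Phi(w,s)=(G(w)+se,\ s).$$

This map is defined almost everywhere on $\mathbb R^m\times\mathbb R$. It is injective, and it carries measurable sets to sets of the same Lebesgue measure. Define $Uu=u\circ\Phi^{-1}$ on the image of Φ, and $Uu=0$ elsewhere. Then $U$ is a linear isometry of $L^2(\mathbb R^m\times\mathbb R)$. In the same way, $F_\omega$ defines an isometry $U_\omega$ of $L^2(\mathbb R^m)$.

**Lemma 3.3.** *Let $f:\mathbb R^m\times\mathbb R\to[0,1]$ be integrable, vanish for $s$ outside a bounded interval, and satisfy $Uf=f$ almost everywhere. Suppose there is a constant $C$ such that, for almost every $s$,*

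$$\int_{\operatorname{dist}(w,H)\le\varepsilon}f(w,s)\,dw\le C\varepsilon\tag{3.3}$$

*for all $\varepsilon>0$ and all hyperplanes $H$ parallel to a wall. Then $f=0$ almost everywhere.*

## § 4. Case I: rational payoffs

Multiply all payoffs and bonuses by a common denominator of the payoffs. The vectors $c$ in (3.2) then belong to $\mathbb Z^m$. This is the only use of rationality.

For a unit cube $Q$ of the integer lattice, put

$$E_Q(\omega)=\lim_{n\to\infty}\Big\|\frac1n\sum_{k=0}^{n-1}U_\omega^k1_Q\Big\|.$$

The limit exists by the mean ergodic theorem, and it is a Borel function of $\omega$. We first prove that

$$E_Q(\omega)=0\quad\text{for almost every }\omega.\tag{4.1}$$

Fix $\omega'$ and a bounded interval $J$. Let $f$ be the $L^2$ limit of $n^{-1}\sum_{k<n}U^k1_{Q\times J}$. Then $f\ge0$ and $Uf=f$. By dominated convergence,

$$\|f\|^2=\int_JE_Q(\omega'+se)^2\,ds.\tag{4.2}$$

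All translation vectors of $F_\omega$ are congruent to $\omega$ modulo $\mathbb Z^m$. Hence, for $h\ge0$ and almost every $w$,

$$\sum_{\nu\in\mathbb Z^m}(U_\omega h)(w+\nu)=\sum_{\nu\in\mathbb Z^m}h(w-\omega+\nu).$$

For $h=1_Q$ these sums equal 1, and the same follows for every iterate. Passing to an almost everywhere convergent subsequence of the averages and using Fatou's lemma, we obtain

$$\sum_{\nu\in\mathbb Z^m}f(w+\nu,s)\le1_J(s)\quad\text{almost everywhere}.\tag{4.3}$$

In particular $f\le1$, and $f$ is integrable.

A hyperplane $H$ parallel to a wall has an equation $\ell\cdot w=t$, where $\ell$ is one of finitely many nonzero integer vectors. If $\operatorname{dist}(w,H)\le\varepsilon$, then $\ell\cdot w-t$ is within $|\ell|\varepsilon$ of an integer. The latter condition is $\mathbb Z^m$-periodic, and it holds on a part of the unit cube of measure at most $2|\ell|\varepsilon$. Thus (4.3) implies (3.3).

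Lemma 3.3 gives $f=0$. Now (4.2) and Fubini's theorem give (4.1).

Next, let $\omega$ be such that $E_Q(\omega)=0$ for every $Q$, and such that 1 and the coordinates of $\omega$ are rationally independent. Almost every $\omega$ has these properties. Suppose there is a regime with carrier $T$, and let $\mu$ be the law of $w(0)$.

By (3.2) and stationarity, the projection of $\mu$ to $\mathbb R^m/\mathbb Z^m$ is invariant under rotation by $\omega$. Its nonconstant Fourier coefficients therefore vanish, so it is uniform. The $\mu$-measure of a set is at most the uniform measure of its projection, and hence at most its Lebesgue measure. Thus $\mu$ has a density $h\le1$, and $h\in L^2$.

The walls have $\mu$-measure zero, so stationarity and Lemma 3.2 give $U_\omega h=h$. Since $U_\omega$ is an isometry,

$$\mu(Q)=\langle1_Q,h\rangle=\Big\langle\frac1n\sum_{k<n}U_\omega^k1_Q,\ h\Big\rangle\longrightarrow0$$

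for every $Q$. This is impossible for a probability measure.

For almost every $\alpha$, then, $\Gamma^\alpha$ has no mixed regime. By Lemma 3.1, $\sigma(\Gamma^\alpha)=0$. Q.E.D.

## § 5. Case II: two players with real payoffs

Here the vector $c$ in (3.2) has the form $(c_1(b),c_2(a))$, with $b\in T_2$ and $a\in T_1$.

In any regime, $(w(k)-w(0))/k$ is bounded, and by stationarity it tends to zero in probability. The expected increment in (3.2) is therefore zero. So $-\omega_1$ lies in the affine hull of the points $c_1(b)\in\mathbb R^{|T_1|-1}$, and $-\omega_2$ lies in the affine hull of the points $c_2(a)\in\mathbb R^{|T_2|-1}$.

If either hull is a proper subspace, $\omega$ is confined to a null set, and nothing remains to be proved for this carrier. Otherwise $|T_2|\ge|T_1|$ and $|T_1|\ge|T_2|$. Thus $|T_1|=|T_2|\ge2$, and both families of points are affinely independent. Their differences generate lattices $\Lambda_1$ and $\Lambda_2$ of full rank. With $\Lambda=\Lambda_1\times\Lambda_2$, and any fixed value $c_0$ of $c$, we have

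$$w(k)\equiv w(k-1)+c_0+\omega\pmod\Lambda.\tag{5.1}$$

**Case II(A): one player has two strategies.**

Then $|T_1|=|T_2|=2$. Multiplying each player's payoffs and bonuses by a positive constant, we make $\Lambda=\mathbb Z^2$. Absorb $c_0$ into $\omega$. The vectors $c$ become integral, and § 4 shows that for almost every $\omega$ there is no regime with carrier $T$. This completes the proof of (i).

**Case II(B): any numbers of strategies.**

We exclude bounded mixed regimes. For a positive integer $R$, let $X_R(\omega)$ be the set of points $w$ such that all the iterates $F_\omega^k(w)$, $k\ge0$, are defined and have norm at most $R$. Membership in this set is a Borel condition on $(w,\omega)$.

Fix $\omega'$ and a bounded interval $J$, and put

$$X=\{(w,s):s\in J,\ w\in X_R(\omega'+se)\}.$$

We have $\Phi(X)\subset X$, and these sets have the same finite measure. Thus $U1_X=1_X$ almost everywhere. Condition (3.3) holds because $X$ is bounded, so $X$ is null by Lemma 3.3. By Fubini's theorem, for almost every $\omega$ all the sets $X_R(\omega)$ are null.

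For almost every $\omega$, also, the rotation (5.1) preserves no probability measure on $\mathbb R^m/\Lambda$ except the uniform one. In a regime with carrier $T$, the law of $w(0)$ is then absolutely continuous, and almost surely no $w(k)$ lies on a wall. If the regime were bounded, $w(0)$ would almost surely belong to some $X_R(\omega)$, which is a null set. This is a contradiction.

Lemma 3.1 now gives (iii). Q.E.D.

## § 6. Proof of Lemma 3.3

We write $x=(w,s)$ and $x+he=(w+he,s)$. The derivative in direction $e$ is denoted by $\partial$. All norms are those of $L^2(\mathbb R^m\times\mathbb R)$. We may take $f$ to be Borel.

Call a function $u$ *regular* if $u$ and $\partial u$ belong to $L^2$, if $u$ is Lipschitz on lines in direction $e$, and if $u$ vanishes whenever $w$ is within some fixed positive distance of the walls. We first show that it suffices to find regular functions $u_n$ such that

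$$\|u_n-f\|\to0,\qquad\|Uu_n-u_n\|\,\|\partial u_n\|\to0.\tag{6.1}$$

**(a) An inequality for regular functions.**

Factor $U=\Theta P$. The isometry $P$ is induced by $(w,s)\mapsto(G(w),s)$, and

$$(\Theta u)(w,s)=u(w-se,s).$$

Take Fourier transforms in all variables. Let $\xi$ be the variable dual to the $e$-coordinate of $w$, and let $\kappa$ be dual to $s$. We suppress the remaining variables. Let $D$ and $B$ be the Fourier multipliers with symbols $\xi$ and $\arctan\kappa$. Thus $D=-\sqrt{-1}\,\partial$, and $B$ is self-adjoint with norm $\pi/2$. For $u,\partial u\in L^2$, define

$$I(u)=\langle Du,Bu\rangle=\int\xi\arctan\kappa\ |\hat u|^2.$$

The operator $P$ acts only on $w$, and $B$ acts only on $s$, so they commute. If $u$ is regular, its restriction to a cell has no jump at the boundary of the cell, and $P$ translates that restriction. Hence $DPu=PDu$. Since $P$ is an isometry,

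$$I(Pu)=I(u).$$

Also Θ commutes with $D$, so $\|DUu\|=\|Du\|$.

The shear acts on Fourier transforms by $\widehat{\Theta v}(\xi,\kappa)=\hat v(\xi,\kappa+\xi)$. Consequently

$$I(u)-I(Uu)=\int\beta\,|\widehat{Pu}|^2,\qquad\beta=\xi\,[\arctan\kappa-\arctan(\kappa-\xi)].$$

The weight $\beta$ is positive whenever $\xi\ne0$. On the other hand,

$$I(u)-I(Uu)=\langle Du,B(u-Uu)\rangle+\langle u-Uu,BDUu\rangle.$$

It follows that

$$\int\beta\,|\widehat{Pu}|^2\le\pi\,\|Uu-u\|\,\|\partial u\|.\tag{6.2}$$

If (6.1) holds, then (6.2) gives $\int\min(1,\beta)\,|\widehat{Pf}|^2=0$. Thus $Pf=0$, and so $f=0$. It remains to construct the functions in (6.1).

**(b) Distance from the singular trajectories.**

Let $\Sigma_s$ be the union of the walls and of their translates by $t+se$, where $t$ runs over the translation vectors of $G$. It contains the boundary of every cell, and of every image of a cell under $G+se$. A segment that misses $\Sigma_s$ therefore lies in one cell. It also lies either in the image of one cell or outside all these images.

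Put $d(w,s)=\operatorname{dist}(w,\Sigma_s)$. For a positive integer $M$, define

$$r(x)=\min_k\Big(\frac{|k|}M+M\,d(\Phi^kx)\Big),$$

where $k$ runs over the integers, of either sign, for which $\Phi^kx$ is defined. The value $k=0$ is always allowed. This Borel function has three properties:

$$|r(\Phi x)-r(x)|\le1/M,\tag{6.3}$$

$$|r(x+he)-r(x)|\le M|h|,\tag{6.4}$$

$$\int_{r\le\rho}f\le C_1\rho^2\qquad(\rho\ge1/M),\tag{6.5}$$

where $C_1$ does not depend on $M$ or $\rho$.

Property (6.3) follows by shifting the index $k$.

For (6.4), put $x'=x+he$, and let $\Phi^kx$ be defined. Follow the segment from $x$ to $x'$ under Φ if $k\ge0$, and under $\Phi^{-1}$ if $k<0$. As long as the segment misses $\Sigma_s$, the next step translates it as a whole. If this happens for all $|k|$ steps, then $d(\Phi^kx')\le d(\Phi^kx)+|h|$. Otherwise the segment first meets $\Sigma_s$ at some index $j$ with $|j|<|k|$, and $d(\Phi^jx')\le|h|$. In either case

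$$r(x')\le\frac{|k|}M+M\,d(\Phi^kx)+M|h|.$$

Minimize over $k$, and then exchange $x$ and $x'$.

For (6.5), note that $r(x)\le\rho$ implies $d(\Phi^kx)\le\rho/M$ for some $|k|\le M\rho$. There are at most $3M\rho$ such indices. Since Φ preserves measure and $f\circ\Phi=f$ almost everywhere, each index contributes at most $\int_{d\le\rho/M}f$. By (3.3), this is at most a constant times $\rho/M$.

**(c) The approximating functions.**

Fix $0<\eta\le\frac13$, and take $M\ge2/\eta^2$. Put

$$\lambda=\log\frac1\eta,\qquad\delta=\frac{\eta^2}{2M},\qquad f_\delta(x)=\frac1{2\delta}\int_{-\delta}^{\delta}f(x+he)\,dh.$$

Define

$$\psi(t)=\begin{cases}0,&t\le\eta^2,\\ \lambda^{-1}\log(t/\eta^2),&\eta^2\le t\le\eta,\\ 1,&t\ge\eta,\end{cases}\qquad\qquad u=\psi(r)\,f_\delta.$$

Since $r\le Md$,

$$\psi(r(x))>0\quad\text{implies}\quad d(x)>2\delta.\tag{6.6}$$

By (6.4) and (6.6), $u$ is regular.

Let $\gamma(t)=2/(\lambda t)$ for $\eta^2/2\le t\le2\eta$, and let $\gamma(t)=0$ elsewhere. Since $1/M\le\eta^2/2$, the function $\psi$ has Lipschitz constant at most $\gamma(t)$ on $[t-1/M,\ t+1/M]$.

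If $\rho\ge\eta^2/2=M\delta$, then (6.4) and (6.5) give

$$\int_{r\le2\rho}f_\delta^2\le\int_{r\le2\rho}f_\delta\le\int_{r\le3\rho}f\le9C_1\rho^2.\tag{6.7}$$

The interval $[\eta^2/2,\,2\eta]$ is covered by at most $5\lambda$ intervals $[\rho,2\rho]$ with $\rho\ge\eta^2/2$. By (6.7), each of them contributes at most $36C_1/\lambda^2$ to $\int\gamma(r)^2f_\delta^2$. Thus, with $C_2^2=180C_1$,

$$\|\gamma(r)f_\delta\|\le\frac{C_2}{\sqrt\lambda}.\tag{6.8}$$

We now estimate $Uu-u$. The pointwise identities below hold almost everywhere, by $Uf=f$ and Fubini's theorem.

Suppose that $y$ is outside the image of Φ, so that $Uu(y)=0$. If $\psi(r(y))>0$, then by (6.6) the whole segment $y+[-\delta,\delta]e$ is outside the image, where $f$ vanishes. Hence $u(y)=0$ in any case.

Suppose instead that $y=\Phi x$. If either $\psi(r(x))$ or $\psi(r(y))$ is positive, then by (6.6) the map Φ translates $x+[-\delta,\delta]e$ onto $y+[-\delta,\delta]e$. Hence $f_\delta(x)=f_\delta(y)$, and

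$$Uu(y)-u(y)=\big[\psi(r(x))-\psi(r(y))\big]f_\delta(y).$$

This equation also holds when both values of $\psi$ are zero.

By (6.3), we conclude that $|Uu-u|\le M^{-1}\gamma(r)f_\delta$ almost everywhere. By (6.8),

$$\|Uu-u\|\le\frac{C_2}{M\sqrt\lambda}.\tag{6.9}$$

Next, (6.4) gives $|\partial u|\le M\gamma(r)f_\delta+|\partial f_\delta|$, and

$$\partial f_\delta=\frac{f(\cdot+\delta e)-f(\cdot-\delta e)}{2\delta}.$$

Therefore

$$\|\partial u\|\le M\Big(\frac{C_2}{\sqrt\lambda}+\frac{\|f(\cdot+2\delta e)-f\|}{\eta^2}\Big).\tag{6.10}$$

Finally, $u=f_\delta$ wherever $r\ge\eta$. So (6.7) gives

$$\|u-f\|\le\|f_\delta-f\|+3\sqrt{C_1}\,\eta.\tag{6.11}$$

Keep $\eta$ fixed and let $M\to\infty$. Then $\delta\to0$, and translations are continuous in $L^2$. The factors $M$ cancel in the product of (6.9) and (6.10), and we obtain

$$\limsup_{M\to\infty}\|Uu-u\|\,\|\partial u\|\le\frac{C_2^2}{\log(1/\eta)},\qquad\limsup_{M\to\infty}\|u-f\|\le3\sqrt{C_1}\,\eta.$$

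The constants do not depend on $\eta$. Choose $\eta_n\to0$, and for each $n$ choose $M$ sufficiently large. The resulting functions satisfy (6.1). This proves Lemma 3.3, and with it the Theorem. Q.E.D.
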